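\documentclass[11pt,oneside]{amsart}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title[Optimal Tilings for Projective Nested Loops by Counting]{Optimal
Tilings for Projective Nested Loops with Arbitrary Bounds: A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The communication cost of a loop nest is governed by the size of its largest
\emph{tile}, a set of iterations that accesses at most $M$ entries of each
array. For \emph{projective} loop nests, where each array is indexed by a subset
of the loop indices, Dinh and Demmel bounded this size for arbitrary constant
loop bounds. They also showed that their best bound equals the volume of a
rectangle, with real side lengths, given by a linear program.

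We give a short and elementary proof of their result, with no loss in the
constant. After a tile has been pushed into a corner of the iteration space,
each of its points gives a feasible solution of the linear program. Counting
these points proves the bound up to a logarithmic factor, and taking Cartesian
powers removes that factor. The proof uses no Brascamp--Lieb, H\"older, or
Jensen inequality, no entropy, and no induction on the number of loops. Linear
programming duality is the only theorem quoted, and it serves only to identify
the optimum with Dinh and Demmel's formula.
\end{abstract}

\maketitle

\section{Introduction}

Matrix products, tensor contractions, and pairwise particle interactions are all
instances of the loop nest
\begin{equation}\label{eq:nest}
\begin{aligned}
&\text{for } x=(x_1,\dots,x_d)\in[L_1]\times\dots\times[L_d]:\\
&\qquad\text{operate on } A_1[\phi_1(x)],\dots,A_n[\phi_n(x)],
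\end{aligned}
\end{equation}
where $[L]=\{1,\dots,L\}$ and each $\phi_i$ selects some of the coordinates of
$x$. To limit the traffic between slow memory and a cache of size $M$, one groups
the iterations into \emph{tiles} whose data fit in the cache. An upper bound on
the size of a tile then gives a lower bound on communication.

For matrix multiplication, this approach gives the familiar bound
$\Omega(L_1L_2L_3/\sqrt M)$ \cite{HK81,ITT04}. For general loop nests with large
bounds, lower bounds and matching tilings were obtained from discrete
Brascamp--Lieb inequalities in \cite{CDK13,DR16}. Short loops change the answer.
In the nest
\[
A_1(x_1,x_3)\mathrel{+}=A_2(x_1,x_2)\times A_3(x_2,x_3),
\]
the usual cubical tile has volume $M^{3/2}$, but no tile can contain more than
$ML_3$ iterations, and this is the stronger restriction when $L_3<\sqrt M$.

Dinh and Demmel \cite{DD20} settled the projective case for all loop bounds. Their
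Theorem~2 gives a family of upper bounds on tile size, and their Theorem~3 shows
that one of these equals the volume of the rectangle found by a linear program
(LP). Their proof applies a Brascamp--Lieb inequality to slices of a tile and
optimizes over the slices, using Lagrange multipliers and an exchange argument
with several cases. Shorter proofs can be assembled from H\"older's inequality or
from entropy; we recall them below.

In this paper we prove both theorems from one observation. Pushing a tile toward
the corner $(1,\dots,1)$ costs no memory, and afterwards \emph{every point of the
tile is the far corner of a rectangular tile}. Hence, if no rectangular tile has
volume above $T$, the whole tile lies under the hyperbola $x_1\cdots x_d=T$. A
harmonic sum shows that it has at most $T\prod_j(1+\ln L_j)$ points, and the same
estimate for its Cartesian powers shows that it has at most $T$. Small and large
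loops are treated alike, and Brascamp--Lieb exponents play no part in this
argument.

Each ingredient is classical. The pushing operation is down-compression
\cite{BL91,GT06}; rearrangements of this kind are applied to projections in
\cite{LR16,Jan19}. The fact that a down-closed set lies under a hyperbola is
standard in approximation theory (see \cite{CDTW18}), and the last step is the
tensor power trick \cite{Tao08}. That rectangles are extremal for projections is
the Box Theorem of Bollob\'as and Thomason \cite{BT95}, which we do not use. Our
contribution is the proof obtained by combining the three steps, which we have
not seen elsewhere.

Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:earlier} reviews the
earlier proofs for comparison. We prove the bound in Section~\ref{sec:lower} and
its tightness in Section~\ref{sec:tiling}. Examples and a discussion follow in
Sections~\ref{sec:examples} and~\ref{sec:discussion}.

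\section{Problem Setup and Notation}\label{sec:setup}

Fix positive integers $L_1,\dots,L_d$ and a number $M>1$, and put
$\beta_j=\log_M L_j\ge0$. The \emph{iteration space} of \eqref{eq:nest} is
$[L_1]\times\dots\times[L_d]$. For $i\in[n]$, the map $\phi_i$ is the projection
$x\mapsto(x_j)_{j\in S_i}$ for some $S_i\subseteq[d]$. Let $R_j=\{i:j\in S_i\}$ be
the set of arrays indexed by $x_j$. As in \cite{DD20}, every $R_j$ is assumed
nonempty, and a \emph{tile} is any subset $V$ of the iteration space with
\[
|\phi_i(V)|\le M\qquad\text{for all } i\in[n].
\]

Let $Q\subseteq[d]$ be a set of loops whose bounds we choose to enforce (the
``small'' loops). The largest rectangle with real side lengths
$M^{\lambda_1},\dots,M^{\lambda_d}\ge1$ that respects the cache size and these
bounds is given by the \emph{tiling LP} of \cite{DD20}:
\begin{equation}\label{eq:lp}
\begin{aligned}
\kappa_Q=\max\ \sum_{j\in[d]}\lambda_j\quad\text{s.t.}\quad
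\sum_{j\in S_i}\lambda_j&\le1 &&\forall i\in[n],\\
\lambda_j&\le\beta_j &&\forall j\in Q,\\
\lambda_j&\ge0 &&\forall j\in[d].
\end{aligned}
\end{equation}
The feasible region is a closed subset of $[0,1]^d$ containing $0$, so the maximum
exists. We write $\kappa=\kappa_{[d]}$. Dropping constraints cannot lower a
maximum, so $\kappa\le\kappa_Q$.

Call $s\in\mathbb R_{\ge0}^n$ \emph{admissible for $Q$} if
$\sum_{i\in R_j}s_i\ge1$ for every $j\notin Q$. The bounds of \cite{DD20} have the
form $M^{k_Q(s)}$, where $s$ is admissible for $Q$ and
\begin{equation}\label{eq:k}
k_Q(s)=\sum_{i\in[n]}s_i+\sum_{j\in Q}\beta_j
\max\Bigl\{0,\ 1-\sum_{i\in R_j}s_i\Bigr\}.
\end{equation}

\section{Large Indices and Earlier Proofs}\label{sec:earlier}

Nothing in this section is used in our proof. For large loop bounds, the standard
tool is the inequality
\begin{equation}\label{eq:hbl}
|V|\le\prod_{i\in[n]}|\phi_i(V)|^{s_i},
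\end{equation}
valid for finite nonempty $V\subseteq\mathbb Z^d$ and every $s$ admissible for
$Q=\emptyset$ \cite[Theorem~6.6]{CDK13}. It extends the Loomis--Whitney inequality
\cite{LW49} and appears in various forms in \cite{CGFS86,Fin92,BT95,AGM13}. The
proof in \cite{DD20} takes \eqref{eq:hbl} as its starting point. We know of two
shorter routes to the same bound.

The first treats each small loop as one more projection $x\mapsto x_j$, whose
image has at most $L_j$ elements, and applies \eqref{eq:hbl} to the enlarged
family; compare the handling of small dimensions in \cite{OIT21}. All the work then
lies in \eqref{eq:hbl}, which is classically proved by induction on $d$, with
H\"older's inequality at each step.

The second, which is the shortest we know, uses entropy. If $X$ is uniform on a
tile $V$, the base-$M$ conditional entropies
$\lambda_j=H(X_j\mid X_1,\dots,X_{j-1})$ are feasible for \eqref{eq:lp} and sum to
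$\log_M|V|$. This is the Llewellyn--Radhakrishnan proof of Shearer's inequality
(see \cite{Sam26}), in the form given by Balister and Bollob\'as
\cite[Theorem~4]{BB12}. Loop bounds enter as entropy constraints in the recent
work \cite{DGK26}. This route rests on the chain rule, the bound on entropy by
support size, and the fact that conditioning does not increase entropy. The last
two are usually derived from Jensen's inequality.

Both routes need a convexity inequality to combine slices of different shapes.
The argument below does not estimate slices. It reads feasible solutions of
\eqref{eq:lp} directly from the coordinates of points.

\section{The Lower Bound}\label{sec:lower}

\subsection{Pushing a Tile into the Corner}

Call a subset $V$ of the iteration space a \emph{staircase} if
$[x_1]\times\dots\times[x_d]\subseteq V$ whenever $x\in V$.

\begin{lem}\label{lem:push}
For every tile there is a staircase tile of the same size.
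\end{lem}

\begin{proof}
Among the tiles of that size, choose $V$ to minimize
$\sum_{x\in V}(x_1+\dots+x_d)$. Fix $j\in[d]$, and call a line along which only
$x_j$ varies a \emph{column}. In each column, slide the points of $V$ down to the
lowest positions $x_j=1,2,\dots$. The resulting set $W$ lies in the iteration
space, and $|W|=|V|$.

We check that $|\phi_i(W)|\le|\phi_i(V)|$ for each $i$. If $j\notin S_i$, the two
projections are equal. If $j\in S_i$, then $\phi_i$ maps each column of the
iteration space onto a column of $A_i$, preserving $x_j$. Fix a column of $A_i$,
and let $h$ be the largest number of points of $V$ in any one column mapped onto
it. Then $V$ accesses at least $h$ of its entries, while $W$ accesses exactly the
first $h$. Summing over the columns of $A_i$ gives the inequality.

So $W$ is a tile, and minimality forces $W=V$. As $j$ was arbitrary, $V$ is closed
under lowering any coordinate, and is therefore a staircase.
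\end{proof}

\subsection{Counting the Points of a Tile}

The following statement contains \cite[Theorem~2]{DD20}, which is the bound
$|V|\le M^{k_Q(s)}$ for $Q=[q]$.

\begin{thm}\label{thm:bound}
For every tile $V$, every $Q\subseteq[d]$, and every $s$ admissible for $Q$,
\[
|V|\le M^{\kappa}\le M^{k_Q(s)}.
\]
\end{thm}

\begin{proof}
Let $x$ be a point of a staircase tile $V$. Since $V$ contains
$[x_1]\times\dots\times[x_d]$, we have $\prod_{j\in S_i}x_j\le|\phi_i(V)|\le M$ for
all $i$. Also $1\le x_j\le L_j$ for all $j$. Thus $\lambda_j=\log_M x_j$ is feasible
for \eqref{eq:lp} with every loop bound enforced, and so
$x_1\cdots x_d\le M^\kappa$. Therefore
\begin{equation}\label{eq:log}
|V|\le\sum_{x\in V}\frac{M^\kappa}{x_1\cdots x_d}
\le M^\kappa\prod_{j\in[d]}\Bigl(1+\frac12+\dots+\frac1{L_j}\Bigr)
\le M^\kappa\prod_{j\in[d]}(1+\ln L_j).
\end{equation}
By Lemma~\ref{lem:push}, the last expression bounds the size of every tile.

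Now let $V$ be any tile and $r$ a positive integer. Identify each $[L_j]^r$ with
$[L_j^r]$ by any bijection. An $r$-tuple of points of $V$ then becomes a single
point of $[L_1^r]\times\dots\times[L_d^r]$, whose $j$th coordinate is the tuple of
their $j$th coordinates. The image of $V^r$ under $\phi_i$ is a copy of
$\phi_i(V)^r$, so $V^r$ is a tile for the same $d$ loops with bounds $L_j^r$ and
cache size $M^r$. The LP is unchanged, because $\log_{M^r}L_j^r=\beta_j$. Hence
\eqref{eq:log} gives
\[
|V|^r\le M^{r\kappa}\prod_{j\in[d]}(1+r\ln L_j).
\]
The product is a polynomial in $r$. Taking $r$th roots and letting $r\to\infty$
yields $|V|\le M^\kappa$.

For the second inequality, put $\zeta_j=\max\{0,1-\sum_{i\in R_j}s_i\}$, which
vanishes for $j\notin Q$. Every $\lambda$ feasible for \eqref{eq:lp} satisfies
\begin{equation}\label{eq:weak}
\sum_{j\in[d]}\lambda_j
\le\sum_{j\in[d]}\Bigl(\zeta_j+\sum_{i\in R_j}s_i\Bigr)\lambda_j
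=\sum_{j\in Q}\zeta_j\lambda_j+\sum_{i\in[n]}s_i\sum_{j\in S_i}\lambda_j
\le k_Q(s).
\end{equation}
Thus $\kappa\le\kappa_Q\le k_Q(s)$.
\end{proof}

\section{Tiling Construction}\label{sec:tiling}

Theorem~\ref{thm:bound} already shows that no tile has more points than the volume
of the rectangle found by the LP. It remains to show that this volume is one of
the bounds $M^{k_Q(s)}$. The case $Q=[q]$ of the next statement gives
\cite[Theorem~3]{DD20}.

\begin{thm}\label{thm:tight}
For every $Q\subseteq[d]$ there is an $s$ admissible for $Q$ such that
$\kappa_Q=k_Q(s)$.
\end{thm}

We use the duality theorem of linear programming \cite[Chapter~7]{Sch86}: if
$\max\{c^T\lambda: B\lambda\le b,\ \lambda\ge0\}$ exists, then it equals $b^Ty$ for
some $y\ge0$ with $B^Ty\ge c$.

\begin{proof}
Applied to \eqref{eq:lp}, duality gives nonnegative numbers $s_i$ for $i\in[n]$ and
$\zeta_j$ for $j\in Q$ such that
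$\kappa_Q=\sum_i s_i+\sum_{j\in Q}\beta_j\zeta_j$ and
\[
\zeta_j+\sum_{i\in R_j}s_i\ge1\quad(j\in Q),
\qquad\qquad
\sum_{i\in R_j}s_i\ge1\quad(j\notin Q).
\]
So $s$ is admissible for $Q$, and $\zeta_j\ge\max\{0,1-\sum_{i\in R_j}s_i\}$ for
$j\in Q$. Since $\beta_j\ge0$, comparison with \eqref{eq:k} gives
$\kappa_Q\ge k_Q(s)$. The reverse inequality is \eqref{eq:weak}.
\end{proof}

Rounding the side lengths turns the rectangle into a tiling.

\begin{cor}\label{cor:tiling}
Let $N=L_1\cdots L_d/M^\kappa$. Every partition of the iteration space into tiles
has at least $N$ parts, and some partition into rectangular tiles has at most
$4^dN$ parts.
\end{cor}

\begin{proof}
The first claim follows from Theorem~\ref{thm:bound}. For the second, let $\lambda$
be optimal for \eqref{eq:lp} with $Q=[d]$, and put
$b_j=\lfloor M^{\lambda_j}\rfloor$, so that $M^{\lambda_j}/2\le b_j\le L_j$. Cut
$[L_j]$ into $\lceil L_j/b_j\rceil\le2L_j/b_j\le4L_j/M^{\lambda_j}$ intervals of
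length at most $b_j$. The products of these intervals number at most $4^dN$, and
they are tiles because $\prod_{j\in S_i}b_j\le M$.
\end{proof}

In the cost model of \cite{DD20}, which charges $M$ words per tile, the optimal
communication cost is therefore $L_1\cdots L_d/M^{\kappa-1}$ to within a factor of
$4^d$. As noted there, this model overcharges a problem whose data occupy less
than the whole cache.

\section{Examples}\label{sec:examples}

\subsection{Matrix Multiplication}

Here $S_1=\{1,3\}$, $S_2=\{1,2\}$, and $S_3=\{2,3\}$. By symmetry, assume
$L_1\ge L_2\ge L_3$. With $Q=[3]$, the choices $s=(\frac12,\frac12,\frac12)$,
$(0,1,0)$, and $(0,0,0)$ give
\[
M^\kappa\le\min\{M^{3/2},\ ML_3,\ L_1L_2L_3\}.
\]
Equality holds. If $L_3\ge\sqrt M$, take the cube of side $\sqrt M$. If
$L_1L_2\le M$, take the whole iteration space. Otherwise take side lengths $M/b$,
$b$, and $L_3$, where $b=\min\{L_2,\sqrt M\}$. Up to the constant in
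Corollary~\ref{cor:tiling}, the cost is thus
$\max\{L_1L_2L_3/\sqrt M,\ L_1L_2,\ M\}$.

\subsection{A Staircase Larger Than Every Rectangular Tile}

In the same loop nest, let $M=3$ and $L_1=L_2=L_3=2$. The staircase
\[
\{(1,1,1),\ (2,1,1),\ (1,2,1),\ (1,1,2)\}
\]
accesses three entries of each array, so it is a tile with four points. A
rectangular tile has at most one side of length $2$, and hence at most two points.
The optimality of rectangles, here and in \cite{DD20}, must therefore be understood
with real side lengths or up to a constant factor. By Lemma~\ref{lem:push}, some
staircase is always exactly optimal.

\section{Discussion and Future Work}\label{sec:discussion}

The argument also proves inequality \eqref{eq:hbl}, which \cite{DD20} takes as
given. The sliding step of Lemma~\ref{lem:push} increases no projection, so
repeating it turns any nonempty subset $V$ of the iteration space into a staircase
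whose points satisfy
\[
x_1\cdots x_d\le\prod_{i\in[n]}\Bigl(\prod_{j\in S_i}x_j\Bigr)^{s_i}
\le\prod_{i\in[n]}|\phi_i(V)|^{s_i}
\]
for every $s$ admissible for $\emptyset$. The harmonic sum and the passage to $V^r$
then apply with the right-hand side in place of $M^\kappa$.

Projectivity is essential to the method. For an access such as $x_1+x_2$, which
occurs in convolutions, the set $\{(1,2),(2,1)\}$ touches one entry, but it touches
two after sliding in either direction. Extending the proof to such loop nests would
require a different rearrangement, one that respects both the accesses and the
loop bounds.

\end{document}
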